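# A SHORT PROOF OF EFROMOVICH'S THEOREM ON SEQUENTIAL ESTIMATION WITH ASSIGNED RISK

Claude

*Autonomous unpublished manuscript*

A periodic signal from a Sobolev ball of unknown order $\alpha$ and size $Q$ is observed in Gaussian white noise, and its mean integrated squared error must be asymptotically at most an assigned level. Let $Q$ range over a slowly expanding interval and let $\gamma\ge\frac12$ be known. Efromovich (1995) proved that the mean sample size needed for known $\alpha$ and $Q$ remains asymptotically attainable, constant included, over $\gamma<\alpha\le2\gamma$, but not over $\gamma\le\alpha\le2\gamma$. We give a short self-contained proof, valid for every $\gamma>0$. It uses a two-stage procedure in which a pilot sample chooses both the sample size and a monotone linear filter.

*Key words and phrases.* Two-stage sampling, assigned risk, Pinsker's constant, monotone filter.

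## 1. Introduction

Suppose that $dY(t)=f(t)\,dt+dW(t)$, $t\ge0$, where $W$ is a standard Wiener process and $f$ has period one. The increments of $Y$ over the $l$-th period form the $l$-th observation. Let $\varphi_0=1$, $\varphi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$ and $\varphi_{2j}(x)=\sqrt2\cos(2\pi jx)$. The signal belongs to the Sobolev ball

$$
\mathscr F(\alpha,Q)=\Big\{f=\sum_{j\ge0}\theta_j\varphi_j:\ \sum_{j\ge0}a_j^2\theta_j^2\le Q\Big\},
$$

where $a_0=1$ and $a_{2j-1}=a_{2j}=[1+(2\pi j)^{2\alpha}]^{1/2}$. The sequence $a_j$ is nondecreasing, and

$$
(\pi j)^{2\alpha}\le a_j^2\le1+(\pi(j+1))^{2\alpha}.\tag{1.1}
$$

The risk of an estimate $\tilde f$ is its mean integrated squared error (MISE) $E_f\|\tilde f-f\|^2$, with the norm of $L_2(0,1)$. By Pinsker (1980), the minimax MISE for $n$ observations is asymptotic to $Pn^{-2\alpha/(2\alpha+1)}$, where

$$
P=[Q(2\alpha+1)]^{1/(2\alpha+1)}\Big(\frac{\alpha}{\pi(\alpha+1)}\Big)^{2\alpha/(2\alpha+1)}.
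$$

An assigned risk $\varepsilon$ therefore calls for the sample size

$$
n^*=n^*(\alpha,Q,\varepsilon)=\big\lfloor(P/\varepsilon)^{1+1/(2\alpha)}\big\rfloor+1
=\big\lfloor\kappa(\alpha)Q^{1/(2\alpha)}\varepsilon^{-1-1/(2\alpha)}\big\rfloor+1,\tag{1.2}
$$

where $\kappa$ is positive and continuous.

A sequential estimator consists of an integer-valued stopping time $\tau$ and an estimate $\tilde f$ based on the first $\tau$ observations. Both may depend on $\varepsilon$. Following Efromovich (1995), we call it *sharp* at $(\alpha,Q)$ if, as $\varepsilon\to0$,

$$
\sup_{f\in\mathscr F(\alpha,Q)}E_f\|\tilde f-f\|^2\le\varepsilon(1+o(1)),\qquad
\sup_{f\in\mathscr F(\alpha,Q)}E_f\tau=n^*(1+o(1)).\tag{1.3}
$$

Theorem 2.2 of that paper concerns an unknown $Q$ in a slowly expanding interval. It says that a single estimator can be sharp for all $\alpha$ satisfying

$$
\gamma<\alpha\le2\gamma,\tag{1.4}
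$$

where $\gamma\ge\frac12$ is given, and that the point $\alpha=\gamma$ cannot be added.

Most of the original proof is spent on sufficiency. It uses the blockwise adaptive estimate of Efromovich and Pinsker (1984), whose risk is approximated by a nonlinear functional of the block energies. That functional is estimated along a grid of trial smoothness values. The errors are then controlled at a random grid point, through fourth-moment bounds and a self-bounding inequality for $E_f\tau$.

The proof below avoids these steps by letting a pilot sample choose the *weights* of the final estimate as well as its sample size. Given the pilot, the estimate is linear, so its exact risk is affine in the $\theta_j^2$. For monotone weights, the squared bias is an average of tail sums of the $\theta_j^2$. One Chernoff bound for these sums thus controls the risks of all the filters at all sample sizes. Both relations in (1.3) follow from that bound and Pinsker's elementary calculation for linear filters.

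This also explains (1.4). At smoothness $\gamma$, about $K=\varepsilon^{-1/(2\gamma)}$ coefficients can carry energy of order $\varepsilon$. Measuring such an energy takes about $\sqrt K/\varepsilon$ observations, which is the order of $n^*$ at smoothness $2\gamma$. When $\alpha>\gamma$, we may reduce $K$ by a power of $\ln(1/\varepsilon)$, and the pilot becomes negligible even at $\alpha=2\gamma$.

The ingredients have earlier sources. Two-stage sampling is due to Stein (1945), and a negligible first group of observations already appears in Efromovich (1995). Choosing weights by an unbiased risk estimate goes back to Mallows (1973). Beran and Dümbgen (1998) estimate risk uniformly over monotone weights, and the reduction to partial sums is standard in that setting. For exponential bounds on noncentral chi-square variables see Birgé (2001), and for their use in comparing risks see Rohde and Dümbgen (2008). Our necessity proof is the random-sign argument of Ingster (1982), applied to a test of the kind used by Efromovich (1995).

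The factor two in (1.4) also governs adaptive confidence balls [Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006), Bull and Nickl (2013)]. Efromovich (2004, 2008, 2015) treats sequential estimation in density and regression models, including two-stage procedures. We have not had access to those three papers. Our comparison is with the 1995 proof, the only proof of the theorem known to us.

Section 2 states the results and defines the procedure. Section 3 contains the proofs, which assume none of the cited results.

## 2. Two-stage filtering with assigned risk

We begin with linear filters and known parameters. The statistics

$$
X_{lj}=\int_0^1\varphi_j(x)\,dY(x+l-1),\qquad l\ge1,\ j\ge0,
$$

are independent, and $X_{lj}\sim N(\theta_j,1)$. If $\bar X_j$ is the average over $n$ observations, then the estimate $\sum_j\lambda_j\bar X_j\varphi_j$ with nonrandom weights $\lambda_j$ has MISE

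$$
R_f(\lambda,n)=\sum_{j\ge0}(1-\lambda_j)^2\theta_j^2+n^{-1}\sum_{j\ge0}\lambda_j^2.\tag{2.1}
$$

The following is the linear part of Pinsker's (1980) theorem. We include its proof because uniformity in the parameters is needed.

**Theorem 2.1.** *For all $\alpha,Q>0$ and $n\ge1$ there are a nonincreasing sequence $\lambda^*$ in $[0,1]$, a signal $f^*\in\mathscr F(\alpha,Q)$ and a number $\rho_n$ such that*

$$
R_f(\lambda^*,n)\le\rho_n\le R_{f^*}(\lambda,n)\quad\text{for all }f\in\mathscr F(\alpha,Q)\text{ and all }\lambda.
$$

*As $nQ\to\infty$, we have $\rho_n=Pn^{-2\alpha/(2\alpha+1)}(1+o(1))$, uniformly for $\alpha$ in compact subsets of $(0,\infty)$.*

We now state Efromovich's theorem, in a slightly stronger form. Put $g=\ln(1/\varepsilon)$ and

$$
D_\varepsilon=\{(\alpha,Q):\ \gamma+g^{-1/2}\le\alpha\le2\gamma,\ \ g^{-\gamma}\le Q\le g^{\gamma}\}.
$$

**Theorem 2.2.** *Let $\gamma>0$ be given.*

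(i) *(Necessity.) There is $q=q(\gamma)>0$ such that no sequential estimator is sharp at both $(\gamma,1)$ and $(2\gamma,q)$.*

(ii) *(Sufficiency.) There is a two-stage estimator $(\hat f,\tau)$, depending only on the data, $\varepsilon$ and $\gamma$, such that, uniformly over $(\alpha,Q)\in D_\varepsilon$ as $\varepsilon\to0$,*

$$
\sup_{f\in\mathscr F(\alpha,Q)}E_f\|\hat f-f\|^2=\varepsilon(1+o(1)),\tag{2.2}
$$

$$
\sup_{f\in\mathscr F(\alpha,Q)}E_f\tau=n^*(\alpha,Q,\varepsilon)(1+o(1)).\tag{2.3}
$$

Part (i) excludes sharp estimation over $\alpha\in[\gamma,2\gamma]$ and $Q\in[Q_\varepsilon^{-1},Q_\varepsilon]$, however slowly $Q_\varepsilon\to\infty$. Part (ii) gives sharp estimation for every fixed $\alpha$ satisfying (1.4), uniformly over such $Q$, whenever $Q_\varepsilon\le g^\gamma$. The uniformity asserted in Efromovich (1995) is for $Q_\varepsilon=\ln(3+g)$ and $\gamma+Q_\varepsilon^{-1/2}\le\alpha\le2\gamma$. That region lies in $D_\varepsilon$ for small $\varepsilon$.

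Our estimator differs from the one in that paper and is defined as follows. For small $\varepsilon$, set

$$
m=\big\lceil g^{-1}\varepsilon^{-1-1/(4\gamma)}\big\rceil,\qquad
K=\big\lfloor g^{-8}\varepsilon^{-1/(2\gamma)}\big\rfloor.\tag{2.4}
$$

Let $\Lambda$ be the compact set of sequences with $1\ge\lambda_0\ge\dots\ge\lambda_{K-1}\ge0$ and $\lambda_j=0$ for $j\ge K$.

At the first stage, take $m$ observations, compute $y_j=m^{-1}\sum_{l=1}^mX_{lj}$, and estimate (2.1) by

$$
\hat R(\lambda,n)=\sum_{j<K}(1-\lambda_j)^2(y_j^2-m^{-1})+n^{-1}\sum_{j<K}\lambda_j^2.
$$

Find the smallest sample size at which some filter appears to meet the target:

$$
\hat n=\min\{n\ge1:\ \hat R(\lambda,n)\le\varepsilon\text{ for some }\lambda\in\Lambda\}.\tag{2.5}
$$

The choice $\lambda_0=\dots=\lambda_{K-1}=1$ shows that $\hat n\le\lceil K/\varepsilon\rceil$ always. Let $\hat\lambda$ be the lexicographically smallest $\lambda\in\Lambda$ with $\hat R(\lambda,\hat n)\le\varepsilon$.

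At the second stage, apply this filter to $\hat n$ new observations:

$$
\tau=m+\hat n,\qquad
\hat f=\sum_{j<K}\hat\lambda_j\Big(\hat n^{-1}\sum_{l=m+1}^{\tau}X_{lj}\Big)\varphi_j.\tag{2.6}
$$

The observations after the $m$-th are independent of $(\hat\lambda,\hat n)$. Hence

$$
E_f\|\hat f-f\|^2=E_fR_f(\hat\lambda,\hat n).\tag{2.7}
$$

## 3. Proofs

**Proof of Theorem 2.2(i).** Let $(\tilde f,\tau)$ be sharp at $(\gamma,1)$. For small $\varepsilon$, its MISE on $\mathscr F(\gamma,1)$ is at most $2\varepsilon$. Put

$$
d=\Big\lfloor\frac{(128\varepsilon)^{-1/(2\gamma)}}{2\pi}\Big\rfloor,\qquad
b=\Big(\frac{64\varepsilon}{d}\Big)^{1/2},\qquad
n=\Big\lfloor\frac{\sqrt d}{64\varepsilon}\Big\rfloor,
$$

and let $f_\sigma=b\sum_{j=1}^d\sigma_j\varphi_j$ for $\sigma\in\{-1,1\}^d$. Then $\|f_\sigma\|=8\sqrt\varepsilon$. Also $f_\sigma\in\mathscr F(\gamma,1)$, because (1.1) with $\alpha=\gamma$ gives $a_j^2\le2(2\pi d)^{2\gamma}$ for $j\le d$.

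The event $B=\{\tau\le n,\ \|\tilde f\|\le4\sqrt\varepsilon\}$ is determined by the first $n$ observations. Writing the subscript $0$ for $f=0$, we get from Markov's inequality

$$
\Pr\nolimits_0(B)\ge\tfrac78-\Pr\nolimits_0(\tau>n),\qquad
\Pr\nolimits_{f_\sigma}(B)\le\tfrac18.\tag{3.1}
$$

For these observations, the likelihood ratio of $f_\sigma$ to $0$ is

$$
L_\sigma=\exp\Big\{b\sum_{l=1}^n\sum_{j=1}^d\sigma_jX_{lj}-\frac{ndb^2}{2}\Big\}.
$$

Let $L$ be its average over $\sigma$. Since $E_0L_\sigma L_{\sigma'}=\exp(nb^2\sum_j\sigma_j\sigma_j')$,

$$
E_0L^2=\cosh^d(nb^2)\le\exp(dn^2b^4/2)\le e^{1/2}<2.
$$

Consequently,

$$
\Pr\nolimits_0(B)-2^{-d}\sum_\sigma\Pr\nolimits_{f_\sigma}(B)\le\tfrac12E_0|L-1|\le\tfrac12.
$$

Together with (3.1), this gives $\Pr_0(\tau>n)\ge\frac14$. Thus, for small $\varepsilon$,

$$
E_0\tau\ge n/4\ge c_\gamma\varepsilon^{-1-1/(4\gamma)},
$$

where $c_\gamma>0$ depends only on $\gamma$. Choose $q$ with $\kappa(2\gamma)q^{1/(4\gamma)}<c_\gamma$. Since $0\in\mathscr F(2\gamma,q)$, formula (1.2) shows that the estimator is not sharp at $(2\gamma,q)$. $\square$

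**Proof of Theorem 2.2(ii).** Throughout, $\varepsilon$ is small, and all bounds are uniform over $(\alpha,Q)\in D_\varepsilon$ and $f\in\mathscr F(\alpha,Q)$.

The pilot and the discarded coefficients are negligible. Indeed, (1.2), (1.1) and (2.4) give, with $C$ depending only on $\gamma$,

$$
m/n^*\le Cg^{-1}Q^{-1/(2\alpha)}\le Cg^{-1/2},\tag{3.2}
$$

$$
\sum_{j\ge K}\theta_j^2\le Q(\pi K)^{-2\alpha}\le g^{33\gamma}\varepsilon^{\alpha/\gamma}
\le g^{33\gamma}e^{-\sqrt g/\gamma}\,\varepsilon\le\varepsilon/g.\tag{3.3}
$$

Here (3.2) uses $\alpha\le2\gamma$, and (3.3) uses $\alpha\ge\gamma+g^{-1/2}$.

*Accuracy of the pilot.* For $0\le k<K$, put

$$
T_k=\sum_{j=k}^{K-1}\theta_j^2,\qquad \hat T_k=\sum_{j=k}^{K-1}(y_j^2-m^{-1}).
$$

Let $A$ be the event that $|\hat T_k-T_k|\le(T_k+\varepsilon)/g$ for all these $k$.

Take $s=\pm m/\sqrt K$ and $v=2s/m$. By (2.4), we have $|s|\varepsilon\ge g^3$, $\sqrt K\ge4g$ and $|v|\le\frac12$. Since $y_j\sim N(\theta_j,m^{-1})$,

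$$
\ln E_f\,e^{s(y_j^2-m^{-1}-\theta_j^2)}
=-\frac{\ln(1-v)+v}{2}+\frac{sv\theta_j^2}{1-v}
\le\frac{v^2}{2}+2sv\theta_j^2
\le\frac2K+\frac{|s|\theta_j^2}{g}.
$$

By independence, $E_f\exp\{s(\hat T_k-T_k)-|s|T_k/g\}\le e^2$. Markov's inequality, applied for both signs of $s$ and each $k$, yields

$$
\Pr\nolimits_f(A^c)\le2Ke^{2-|s|\varepsilon/g}\le2Ke^{2-g^2}=2e^2K\varepsilon^{g}.
$$

This tends to zero faster than any power of $\varepsilon$. We always have $\hat n\le\lceil K/\varepsilon\rceil$ and $R_f(\hat\lambda,\hat n)\le Q+K$, and both bounds grow only polynomially in $1/\varepsilon$. Therefore

$$
\Pr\nolimits_f(A^c)=o(1),\qquad
E_f\{\hat n\mathbf 1_{A^c}\}=o(1),\qquad
E_f\{R_f(\hat\lambda,\hat n)\mathbf 1_{A^c}\}=o(\varepsilon).\tag{3.4}
$$

For $\lambda\in\Lambda$, put $p_k=(1-\lambda_k)^2-(1-\lambda_{k-1})^2$, where $\lambda_{-1}=1$. Then $p_k\ge0$ and $\sum_{k\le j}p_k=(1-\lambda_j)^2\le1$. Changing the order of summation gives

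$$
\sum_{k<K}p_kT_k\le R_f(\lambda,n),\qquad
\hat R(\lambda,n)-R_f(\lambda,n)=\sum_{k<K}p_k(\hat T_k-T_k)-\sum_{j\ge K}\theta_j^2.
$$

With (3.3), we obtain the key inequality: on $A$,

$$
|\hat R(\lambda,n)-R_f(\lambda,n)|\le\frac{R_f(\lambda,n)+2\varepsilon}{g}
\quad\text{for all }\lambda\in\Lambda\text{ and }n\ge1.\tag{3.5}
$$

*Upper bound for the risk.* Since $\hat R(\hat\lambda,\hat n)\le\varepsilon$, inequality (3.5) implies

$$
R_f(\hat\lambda,\hat n)\le\frac{g+2}{g-1}\,\varepsilon\quad\text{on }A.\tag{3.6}
$$

By (2.7) and (3.4), the MISE is at most $\varepsilon(1+o(1))$.

*Upper bound for the stopping time.* Fix $\eta\in(0,1)$ and put $n_\pm=\lceil(1\pm\eta)n^*\rceil$. As $n_\pm Q\to\infty$ uniformly, Theorem 2.1 gives $\rho_{n_\pm}=(1\pm\eta)^{-2\alpha/(2\alpha+1)}\varepsilon(1+o(1))$. Hence, for some $c=c(\eta,\gamma)>0$ and all small $\varepsilon$,

$$
\rho_{n_+}\le(1-c)\varepsilon,\qquad\rho_{n_-}\ge(1+c)\varepsilon.\tag{3.7}
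$$

Take the sequence $\lambda^*$ for $n_+$ and replace its terms with $j\ge K$ by zeros. The resulting $\lambda$ belongs to $\Lambda$, and (3.3) gives $R_f(\lambda,n_+)\le(1-c+g^{-1})\varepsilon$. On $A$, it follows from (3.5) that $\hat R(\lambda,n_+)\le\varepsilon$, so $\hat n\le n_+$. By (3.2) and (3.4),

$$
E_f\tau\le m+n_++o(1)=(1+\eta+o(1))n^*.
$$

*Attainment of both bounds.* Let $f$ be the signal $f^*$ of Theorem 2.1 for $n_-$. The risk (2.1) is nonincreasing in $n$, so (3.7) gives $R_f(\lambda,n)\ge(1+c)\varepsilon$ for every $\lambda$ and every $n\le n_-$. Comparison with (3.6) shows that $\hat n>n_-$ on $A$. Thus $E_f\tau\ge(1-\eta-o(1))n^*$. Since $\eta$ is arbitrary, (2.3) follows.

For the same $f$, on $A$, the minimality of $\hat n$ gives $\hat R(\hat\lambda,\hat n-1)>\varepsilon$. By (2.1) and (3.5),

$$
R_f(\hat\lambda,\hat n)\ge\Big(1-\frac1{\hat n}\Big)R_f(\hat\lambda,\hat n-1)
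\ge\Big(1-\frac1{n_-}\Big)\frac{g-2}{g+1}\,\varepsilon.
$$

By (2.7) and (3.4), the MISE at this signal is at least $\varepsilon(1-o(1))$. This proves (2.2). $\square$

**Proof of Theorem 2.1.** By continuity, choose $w>1$ with $\sum_ja_j(w-a_j)_+=nQ$. Set $\lambda_j^*=(1-a_j/w)_+$ and $\rho_n=n^{-1}\sum_j\lambda_j^*$. The equation for $w$ becomes

$$
w^2\sum_j\lambda_j^*(1-\lambda_j^*)=nQ.\tag{3.8}
$$

Since $0\le1-\lambda_j^*\le a_j/w$, every $f\in\mathscr F(\alpha,Q)$ satisfies

$$
R_f(\lambda^*,n)\le Qw^{-2}+n^{-1}\sum_j(\lambda_j^*)^2=\rho_n.
$$

Let $f^*$ have coefficients with $\theta_j^2=(w-a_j)_+/(na_j)$, so that $\sum_ja_j^2\theta_j^2=Q$. Minimizing (2.1) term by term gives

$$
R_{f^*}(\lambda,n)\ge\sum_j\frac{\theta_j^2}{1+n\theta_j^2}=\rho_n.
$$

It remains to evaluate $\rho_n$. Put $J=w^{1/\alpha}/\pi$. By (1.1), $\lambda_j^*=0$ for $j\ge J$, so (3.8) gives $nQ\le w^2(J+1)$. Hence $w$ and $J$ tend to infinity with $nQ$. Again by (1.1), $\lambda_j^*=1-(j/J)^\alpha+o(1)$ uniformly over $j<J$. Passing from Riemann sums to integrals in (3.8) and in the definition of $\rho_n$, we obtain

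$$
nQ=\frac{\alpha\pi^{2\alpha}J^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}(1+o(1)),\qquad
\rho_n=\frac{\alpha J}{(\alpha+1)n}(1+o(1)).
$$

These limits are uniform for $\alpha$ in a compact subset of $(0,\infty)$, because the corresponding functions $x^\alpha$ are equicontinuous on $[0,2]$. Eliminating $J$ gives $\rho_n=Pn^{-2\alpha/(2\alpha+1)}(1+o(1))$. $\square$

## References

BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26** 1826–1856.

BIRGÉ, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics* 113–133. IMS, Beachwood, OH.

BULL, A. D. and NICKL, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* **156** 889–919.

CAI, T. T. and LOW, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34** 202–228.

EFROMOVICH, S. (1995). Sequential nonparametric estimation with assigned risk. *Ann. Statist.* **23** 1376–1392.

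EFROMOVICH, S. (2004). On sequential data-driven density estimation. *Sequential Anal.* **23**.

EFROMOVICH, S. (2008). Nonparametric regression estimation with assigned risk. *Statist. Probab. Lett.* **78**.

EFROMOVICH, S. (2015). Two-stage nonparametric sequential estimation of the directional density with complete and missing observations. *Sequential Anal.* **34**.

EFROMOVICH, S. and PINSKER, M. S. (1984). An adaptive algorithm of nonparametric filtering. *Automat. Remote Control* **45** 58–65.

INGSTER, YU. I. (1982). Minimax nonparametric detection of signals in white Gaussian noise. *Problems Inform. Transmission* **18** 130–139.

JUDITSKY, A. and LAMBERT-LACROIX, S. (2003). Nonparametric confidence set estimation. *Math. Methods Statist.* **12** 410–428.

MALLOWS, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

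ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

ROHDE, A. and DÜMBGEN, L. (2008). Adaptive confidence sets for the optimal approximating model. arXiv:0802.3276.

STEIN, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* **16** 243–258.
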